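\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\osc}{osc}

\title{\bf The Exact Price of Myopia in CRPS-Based Targeted Sequential Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Friedli, Gautier, Broccard and Ginsbourger proposed to train a Gaussian Process (GP) model by greedily reducing the integrated threshold-weighted Continuous Ranked Probability Score (CRPS), and showed that this strategy is consistent. We determine how it compares with the best possible strategy. For noisy observations and an arbitrary kernel with continuous sample paths, the expected score of the greedy design is asymptotically at most $1.0526\ldots$ times that of the Bayes-optimal adaptive design with the same budget. With $1.3455\ldots$ times the budget, the greedy design asymptotically does at least as well. Both constants are best possible, and we obtain the exact trade-off for every smaller budget ratio. For the Gaussian weighting measure the comparison also holds almost surely. On a finite molecular library, the greedy design is asymptotically optimal. We also give a closed form for the criterion with indicator weight, which was previously evaluated by Monte Carlo.
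\end{abstract}

\section{Introduction}

Gaussian Process (GP) models are a standard tool for planning costly experiments. Often only part of the response range matters, for instance the values above a threshold. Stepwise Uncertainty Reduction \citep[SUR;][]{bect2012} expresses such a goal through a measure of residual uncertainty, and selects each experiment to minimize the expected uncertainty one step later. This myopic rule stands in for the Bayes-optimal policy, which plans the whole budget and is rarely computable.

The threshold-weighted Continuous Ranked Probability Score \citep[CRPS;][]{matheson,gneiting} is a proper scoring rule that emphasizes chosen outcomes through a weighting measure. \citet{friedli} built SUR criteria from it, with an indicator weight and a Gaussian weight. They derived expressions for these criteria (their Theorem~3) and showed that the residual uncertainty tends to zero almost surely (their Theorem~4), using the supermartingale theory of \citet{bect2019}. As the latter authors point out, space-filling designs are consistent too. Consistency therefore does not say how much is lost by looking only one step ahead.

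The quantitative results that we know of concern other criteria and depend on the model. \citet{vazquez} show that sampling at the largest kriging variance is rate-optimal for kernels of Sobolev type. In parametric models, greedy rules are asymptotically optimal in a variety of settings \citep{wynn,lizhao,mittal}. The closest work treats greedy Bayesian A-optimal design. \citet{bian} and \citet{chamon} guarantee a fraction of the optimal variance \emph{reduction}; in the second paper this fraction approaches $1-1/e$ at low signal-to-noise ratio. Such a guarantee does not control the ratio of the \emph{remaining} uncertainties once both are small. \citet{mussmann} studies that ratio in Bayesian linear regression, where it can grow linearly with a parameter of the instance. In these A-optimal problems the criterion does not depend on the observed responses, whereas a targeted criterion does.

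Our main contribution is to replace consistency by a sharp comparison with the Bayes-optimal policy. Let $r_n$ be the expected integrated score of the SUR design after $n$ noisy observations. Let $r_N^*$ be the smallest expected score that any adaptive design can reach with $N$ observations. We prove
\[
 \limsup_{n\to\infty}\frac{r_n}{r_n^*}\le 1.0526\ldots,
 \qquad
 \limsup_{n\to\infty}\frac{r_n}{r^*_{\lfloor n/\lambda_*\rfloor}}\le 1
 \quad\text{with }\lambda_*=1.3455\ldots,
\]
and show that neither constant can be lowered. No stationarity, Euclidean structure or eigenvalue decay is assumed, and both weights of \citet{friedli} are covered.

The proof has three ingredients. The score is asymptotically a weighted integral of the posterior standard deviation. The inverse square of such an integral is the minimum of a quadratic form. Finally, a greedy step is at least as good as the points of a competitor, and also at least as good as the points that the greedy design itself selects later. These two comparisons lead to a control problem that we solve explicitly.

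Section~\ref{sec:model} fixes the model and the benchmark. Section~\ref{sec:main} gives a formula for the criteria and the main theorem. Section~\ref{sec:cases} treats a least favorable prior and finite libraries, and Section~\ref{sec:disc} concludes. All proofs are in the supplementary material at the end of the paper.

\section{Gaussian Process Model and Sequential Designs}\label{sec:model}

\subsection{Model and allocations}

Let $\X$ be a compact metric space and $\mu$ a finite Borel measure with support $\X$. Let $\xi$ be a GP on $\X$ with continuous sample paths and covariance $k\not\equiv0$. We observe $Z_n=\xi(X_n)+\tau(X_n)U_n$, where $\tau$ is continuous and strictly positive, and the $U_n$ are i.i.d.\ standard Gaussian and independent of $\xi$. In a \emph{sequential design}, $X_{n+1}$ is measurable with respect to $\mathcal F_n=\sigma(X_1,Z_1,\dots,X_n,Z_n)$. Points may be repeated.

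Given $\mathcal F_n$, the process $\xi$ is Gaussian with mean $m_n$, covariance $k_n$ and standard deviation $\sigma_n$. We use Proposition~2.9 of \citet{bect2019}: for every sequential design, $m_n$ and $k_n$ almost surely converge uniformly, and their limits $m_\infty,k_\infty$ are the mean and covariance of the conditional law of $\xi$ given $\mathcal F_\infty$, which is Gaussian.

An \emph{allocation} is a finitely supported nonnegative measure $\nu$ on $\X$, with mass $|\nu|$. Equip the reproducing kernel Hilbert space $\mathbb H$ of $k$ with the norm $\|f\|_\nu^2=\|f\|_{\mathbb H}^2+\int f^2\tau^{-2}\dd\nu$. Let $k_\nu$ be the resulting reproducing kernel and $\sigma_\nu^2(u)=k_\nu(u,u)$. It is classical that $k_n=k_{\nu_n}$ for $\nu_n=\sum_{i\le n}\delta_{X_i}$, and that
\begin{equation}\label{eq:var}
 \sigma_\nu(u)^{-2}=\min\{\|f\|_\nu^2: f(u)=1\},
\end{equation}
with minimizer $k_\nu(\cdot,u)/\sigma_\nu^2(u)$. Points with $k(u,u)=0$ contribute nothing below and are left out of integrals over $u$. By \eqref{eq:var}, $\sigma_\nu$ decreases with $\nu$, and
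\begin{equation}\label{eq:scale}
 \sigma_{c\nu}\le c^{-1/2}\sigma_\nu\qquad(0<c\le1).
\end{equation}
For $N>0$ we put $\Lambda_N=\inf_{|\nu|\le N}\int\sigma_\nu\dd\mu$, which is positive.

\subsection{Targeted designs and the optimal benchmark}

For a predictive distribution function $F$ and an outcome $z$, the threshold-weighted CRPS is $\int(F(y)-\mathbf 1\{z\le y\})^2\,\gamma(\mathrm dy)$. Its expectation under $F$ is $\int F(1-F)\dd\gamma$. We write $\gamma(\mathrm dy)=\sqrt\pi\,w(y)\dd y$, with $w\ge0$ bounded and Borel, and assume throughout:
\begin{itemize}
\item[(W)] For every $u\in\X$, $w$ is almost surely continuous at $\xi(u)$, and $\Pp(w(\xi(u))>0)>0$.
\end{itemize}
For a threshold $t_0$, \citet{friedli} use Lebesgue measure $\gamma_1$ on $[t_0,\infty)$ and a Gaussian distribution $\gamma_2$ centered at $t_0$. Condition (W) always holds for $\gamma_2$ and for the unweighted CRPS. It holds for $\gamma_1$ whenever the prior variance is positive everywhere.

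Let $H_n(u)$ be the expected score of $\mathcal N(m_n(u),\sigma_n^2(u))$, and let $H_n=\int H_n(u)\,\mu(\mathrm du)$. Write $\E_{n,x}$ for expectation given $\mathcal F_n$ when $X_{n+1}=x$. The expected gains are
\[
 G_n(x,u)=H_n(u)-\E_{n,x}H_{n+1}(u),\qquad
 G_n(x)=\int G_n(x,u)\,\mu(\mathrm du),\qquad G_n^*=\sup_xG_n(x).
\]
We call a sequential design a \emph{SUR design} if $G_n(X_{n+1})\ge(1-\eps_n)G_n^*$ for deterministic $\eps_n\in[0,1]$ with $\eps_n\to0$. This allows an initial design and inexact optimization. The design is \emph{exact} if $\eps_n\equiv0$.

We write $r_n=\E H_n$ for a given SUR design, and $r_N^*$ for the infimum of $\E H_N$ over all sequential designs. The competitor may thus be fully adaptive and tailored to the horizon $N$. Since the score is proper, it gains nothing by issuing a forecast other than the posterior.

\section{Near-Optimality of Threshold-weighted CRPS Designs}\label{sec:main}

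\subsection{SUR selection criteria}

Let $\bar w(m,v)$ be the mean of $w$ under $\mathcal N(m,v)$. The variance at $u$ after a further observation at $x$ is
\[
 \sigma_{n,x}^2(u)=\sigma_n^2(u)-\frac{k_n(x,u)^2}{\sigma_n^2(x)+\tau^2(x)} .
\]
We denote by $\Phi$ and $\phi$ the standard Gaussian distribution function and density, and by $\mathrm T(z,q)=\frac1{2\pi}\int_0^q e^{-z^2(1+s^2)/2}(1+s^2)^{-1}\dd s$ the function of \citet{owen}.

\begin{theorem}\label{thm:formula}
Put $m=m_n(u)$, $\sigma=\sigma_n(u)>0$ and $S=\sigma_{n,x}(u)$. Then
\begin{equation}\label{eq:formula}
 H_n(u)=\int_0^{\sigma}\bar w\Big(m,\sigma^2-\frac{s^2}2\Big)\dd s,
 \qquad
 G_n(x,u)=\int_S^{\sigma}\bar w\Big(m,\sigma^2-\frac{s^2}2\Big)\dd s .
\end{equation}
For $\gamma_1$, with $z=(m-t_0)/\sigma$ and $q=S/\sqrt{2\sigma^2-S^2}$,
\[
 \E_{n,x}H_{n+1}(u)=\frac S{\sqrt\pi}\,\Phi\big(z\sqrt{1+q^2}\big)-\sigma\phi(z)\big(2\Phi(zq)-1\big)+2\sigma z\,\mathrm T(z,q).
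\]
\end{theorem}
\begin{proof}
The calculation is in Part~\ref{app:formula} of the supplement.
\end{proof}

The last expression replaces the expectation over three Gaussian variables that \citet{friedli} approximate by simulation.

\subsection{Comparison with the optimal design}

For $\alpha\in[0,1)$, let $\beta\in(0,1)$ be the solution of
\begin{equation}\label{eq:ab}
 \artanh\beta-\frac{2+\beta}{(1+\beta)^2}=\artanh\alpha+\frac{\alpha}{1-\alpha^2}.
\end{equation}
The left side increases strictly from $-2$ to $\infty$. Hence $\beta$ is unique, exceeds $\alpha$, and increases continuously with $\alpha$. Set
\begin{equation}\label{eq:lk}
 \lambda=\frac{4(1-\alpha^2)}{(1+\beta)^2},\qquad \kappa=\frac1{\sqrt{1-\alpha^2}} .
\end{equation}
As $\alpha$ runs from $0$ to $1$, $\lambda$ decreases from a value $\lambda_*$ to $0$. This defines a decreasing function $\kappa(\lambda)$ on $(0,\lambda_*]$. Solving \eqref{eq:ab} gives $\beta\approx0.72418$ for $\alpha=0$ and $\beta\approx0.90001$ for $\lambda=1$. Thus
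\[
 \lambda_*=1.3455\ldots,\qquad \kappa(\lambda_*)=1,\qquad \kappa(1)=1.0526\ldots,\qquad
 \lim_{\lambda\to0}\sqrt\lambda\,\kappa(\lambda)=1 .
\]

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, every SUR design has the following properties.
\begin{enumerate}
\item[(i)] Almost surely, $\sigma_n\to0$ and $m_n\to\xi$ uniformly, and $H_n\to0$. The ratios $r_n/\Lambda_n$ and $r_n^*/\Lambda_n$ are bounded away from $0$ and $\infty$.
\item[(ii)] For every $\lambda\in(0,\lambda_*]$,
\[
 \limsup_{n\to\infty}\frac{r_n}{r^*_{\lfloor n/\lambda\rfloor}}\le\kappa(\lambda).
\]
\item[(iii)] Suppose that $w$ is continuous and positive, as it is for $\gamma_2$. Let $\widetilde H_N$ be the uncertainty of any other sequential design applied to the same $\xi$. Then $\limsup_n H_n/\widetilde H_{\lfloor n/\lambda\rfloor}\le\kappa(\lambda)$ almost surely, for every $\lambda\in(0,\lambda_*]$.
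\end{enumerate}
\end{theorem}
\begin{proof}
Part~\ref{app:det} of the supplement proves a deterministic version, and Part~\ref{app:main} transfers it to SUR designs.
\end{proof}

The consistency proof of \citet{friedli} uses a bounded loss, which requires a finite weighting measure. Theorem~\ref{thm:main} also applies to the infinite measure $\gamma_1$.

\section{Test cases}\label{sec:cases}

\subsection{A least favorable prior}

The function $\kappa$ cannot be improved, for $\gamma_1$, for $\gamma_2$ or for the unweighted score.

\begin{theorem}\label{thm:sharp}
Let $w\ge0$ be bounded, continuous almost everywhere and not almost everywhere zero. Let $0<\lambda<\lambda_*$. There is a model satisfying the assumptions of Section~\ref{sec:model}, with $\X$ countable and $\tau\equiv1$, in which every exact SUR design satisfies
\[
 \limsup_{n\to\infty}\frac{r_n}{r^*_{\lfloor n/\lambda\rfloor}}=\kappa(\lambda)>1 .
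\]
\end{theorem}
\begin{proof}
The construction is in Part~\ref{app:sharp} of the supplement.
\end{proof}

Consequently, $\lambda_*$ is the smallest budget factor with which SUR asymptotically matches the optimal design under every prior. The competitors in the construction are not even adaptive.

\subsection{Finite molecular libraries}

On a finite set with nonsingular covariance matrix, myopia costs nothing to first order. This includes the Tanimoto kernel on distinct nonzero fingerprints \citep{bouchard}, provided measurements can be replicated.

\begin{corollary}\label{cor:finite}
If $\X$ is finite and the matrix $(k(u,u'))_{u,u'\in\X}$ is nonsingular, every SUR design satisfies
\[
 \lim_{n\to\infty}\sqrt n\,r_n=\lim_{n\to\infty}\sqrt n\,r_n^*
 =\E\bigg[\Big(\sum_{u\in\X}\big(\mu\{u\}\,\tau(u)\,w(\xi(u))\big)^{2/3}\Big)^{3/2}\bigg].
\]
\end{corollary}
\begin{proof}
This follows by letting $\lambda\to0$; the details are in Part~\ref{app:rest}.
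\end{proof}

\section{Discussion and Conclusions}\label{sec:disc}

For large budgets, planning ahead can improve on the one-step CRPS rule by a factor of at most $1.053$ in expected score. The loss is recovered by taking $35\%$ more observations. The proof gives the same guarantee relative to the best allocation for the true weights $w(\xi(u))$.

The scope of the results is limited in three ways. First, they are asymptotic for a fixed, correctly specified prior, and we give no uniform bound on the budget from which they apply. Second, they need positive noise and a small relative optimization error, while the consistency theorem of \citet{friedli} also admits noiseless data and additive errors. Third, the prior in Theorem~\ref{thm:sharp} is artificial and attains the bound along a subsequence. Particular kernels can do better, as Corollary~\ref{cor:finite} shows.

\appendix
\section*{Supplementary Material}

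\section{Theorem~\ref{thm:formula}: SUR criteria}\label{app:formula}

As in \citet{chevalier} and \citet{friedli}, let $Y_1,Y_2$ be conditionally independent draws from the future posterior at $u$. Given $\mathcal F_n$, they are jointly Gaussian with mean $m$, variance $\sigma^2$ and correlation $\varrho=1-S^2/\sigma^2$. By the identity of \citet{plackett}, the derivative of the standard bivariate Gaussian distribution function with respect to the correlation is its density. Therefore
\begin{align*}
 \E_{n,x}H_{n+1}(u)&=\int\Pp(Y_1\le y<Y_2\mid\mathcal F_n)\,\gamma(\mathrm dy)\\
 &=\int\!\!\int_\varrho^1\frac{e^{-(y-m)^2/(\sigma^2(1+r))}}{2\pi\sqrt{1-r^2}}\dd r\,\gamma(\mathrm dy)
 =\int_\varrho^1\frac{\sigma\,\bar w(m,\sigma^2(1+r)/2)}{2\sqrt{1-r}}\dd r .
\end{align*}
The same computation with $\varrho=0$ gives $H_n(u)$. Substituting $s=\sigma\sqrt{1-r}$ proves \eqref{eq:formula}.

For $\gamma_1$, the integrand of \eqref{eq:formula} at $s=S$ is $\pi^{-1/2}\Phi(z\sqrt{1+q^2})$. The proposed expression vanishes at $S=0$ and has this derivative in $S$. Indeed, since $S=\sqrt2\,\sigma q/\sqrt{1+q^2}$, its partial derivative in $q$ is
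\[
 \frac{\sigma z}{\pi}e^{-z^2(1+q^2)/2}\Big(\frac{q^2}{1+q^2}-1+\frac1{1+q^2}\Big)=0 .
\]
This proves the theorem. \qed

\section{Greedy reduction of an integrated standard deviation}\label{app:det}

Fix $\lambda\in(0,\lambda_*]$, take $\alpha,\beta,\kappa$ from \eqref{eq:ab}--\eqref{eq:lk}, and put $R=\kappa^2$. For a finite measure $\varpi$ on $\X$, define
\[
 L(\nu)=\int\sigma_\nu\dd\varpi,\qquad
 d_\nu(x,u)=\frac{k_\nu(x,u)^2}{2\tau^2(x)\sigma_\nu(u)},\qquad
 \bar d(\nu)=\sup_x\int d_\nu(x,u)\,\varpi(\mathrm du).
\]
Here $\bar d(\nu)$ is the largest rate at which mass added at one point can decrease $L$.

\begin{proposition}\label{prop:det}
For every $\eps>0$ there is $\zeta>0$, depending only on $\lambda$ and $\eps$, with the following property. Let $n\ge1/\zeta$, let $\nu_0$ be an allocation, let $\nu_{i+1}=\nu_i+\delta_{x_{i+1}}$, and write $L_i=L(\nu_i)$. If
\begin{equation}\label{eq:almost}
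 \sum_{i=0}^{n-1}\big(\bar d(\nu_i)-(1+\zeta)(L_i-L_{i+1})\big)_+\le\zeta L_n,
\end{equation}
then $L_n\le(\kappa+\eps)L(\nu)$ for every allocation with $|\nu|\le n/\lambda$.
\end{proposition}

\subsection{A quadratic representation}

Information for a single linear parameter is a minimum of quadratic forms, as in \eqref{eq:var}; see \citet{pukelsheim}. We show that $L^{-2}$ has the same structure. The tool is the classical representation of the geometric mean as a mixture of harmonic means \citep{kubo}. For a bilinear form $Q$, we write $Q(f)=Q(f,f)$.

\begin{lemma}\label{lem:rep}
Suppose $L(0)>0$. There are a Hilbert space, a continuous linear functional $\ell$ on it, and continuous positive semidefinite symmetric forms $q_x$, such that with $Q_\nu=\langle\cdot,\cdot\rangle+\int q_x\,\nu(\mathrm dx)$,
\[
 L(\nu)^{-2}=\min_{\ell(f)=1}Q_\nu(f).
\]
The minimizer $f_\nu$ satisfies $\sup_xq_x(f_\nu)=2\bar d(\nu)/L(\nu)^3$.
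\end{lemma}

\begin{proof}
Give $\X^2\times(0,\pi/2)$ the measure $\Pi=\frac2\pi\varpi(\mathrm du)\varpi(\mathrm du')\mathrm d\theta$. Consider pairs $f=(f^1,f^2)$ of measurable $\mathbb H$-valued functions of $\omega=(u,u',\theta)$, and set
\[
 Q_\nu(f)=\int\big(\cos^2\theta\,\|f^1_\omega\|_\nu^2+\sin^2\theta\,\|f^2_\omega\|_\nu^2\big)\dd\Pi .
\]
The case $\nu=0$ defines a weighted $L^2$ space, and the coefficient of $\nu\{x\}$ defines $q_x$. Our Hilbert space is the closed subspace on which $f^1_\omega(u)=f^2_\omega(u')$ almost everywhere. Call this common value $e(\omega)$, and let $\ell(f)=\int e\dd\Pi$.

By \eqref{eq:var}, the integrand of $Q_\nu$ is at least $e^2\Psi$, where $\Psi=\cos^2\theta/\sigma_\nu^2(u)+\sin^2\theta/\sigma_\nu^2(u')$. Equality holds for $f^1_\omega=e\,k_\nu(\cdot,u)/\sigma_\nu^2(u)$ and $f^2_\omega=e\,k_\nu(\cdot,u')/\sigma_\nu^2(u')$. Moreover,
\[
 \frac2\pi\int_0^{\pi/2}\frac{\mathrm d\theta}{\Psi}=\sigma_\nu(u)\sigma_\nu(u'),\qquad
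 \frac2\pi\int_0^{\pi/2}\frac{\cos^2\theta}{\Psi^2}\dd\theta=\frac12\sigma_\nu^3(u)\sigma_\nu(u').
\]
The first identity and Cauchy--Schwarz give $\ell(f)^2\le L(\nu)^2Q_\nu(f)$. Equality and $\ell(f)=1$ hold for the above pair with $e=1/(L(\nu)^2\Psi)$. For this pair, the second identity and symmetry give $q_x(f_\nu)=2L(\nu)^{-3}\int d_\nu(x,u)\,\varpi(\mathrm du)$.
\end{proof}

\subsection{The control problem}

\begin{lemma}\label{lem:control}
Let $a,D,g$ be absolutely continuous on $[0,T]$, and let $c>0$. Suppose that $D$ and $\theta=g/D$ are positive and nonincreasing, that $a\le cg$, and that $(a')^2\le-g^2D'$ almost everywhere. Then
\[
 2a(0)-D(0)-\frac{\lambda c^2}{T}\le R\int_0^Tg^2\dd t .
\]
\end{lemma}

\begin{proof}
Put $M=4/(1+\beta)>2$, so that $M^2=4R\lambda$. With $K=c/(Rg(T))$, replace $t,a,g,D$ by $t/K$, $a/(cg(T))$, $g/g(T)$, $KD/c^2$. The hypotheses now hold with $a\le g$ and $g(T)=1$, and the claim becomes $2a(0)-RD(0)-M^2/(4T)\le\int_0^Tg^2$. As $T+M^2/(4T)\ge M$, it suffices to prove $Z(0)\le M$, where
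\[
 Z(s)=2a(s)-RD(s)-\int_s^T(g^2-1)\dd t .
\]

\emph{Final stage.} The function $g=\theta D\ge1$ is nonincreasing. So is $p=\theta(1-g^{-2})=(g-1/g)/D$, and $p(T)=0$. Define
\[
 U=\frac{(g-1)^2}{D}-2p(g-a)=\theta\Big(g+\frac1g-2\Big)-2p(g-a).
\]
Using $\theta'\le0$, $p'\le0$, $a\le g$ and $g+1/g-2\le g-1/g$, we find
\[
 U'\ge-pg'+\theta'\Big(g-\frac1g\Big)+2pa'=-p\theta D'+2pa'
 \ge\frac{p\theta(a')^2}{g^2}+2pa'\ge-\frac{pg^2}{\theta}=-(g^2-1).
\]
Since $U(T)=0$, we have $\int_s^T(g^2-1)\ge U(s)$ for all $s$. Let $s$ be the first time at which $p\le1$. Then
\begin{equation}\label{eq:stage}
 Z(s)\le2g(s)-RD(s)-\frac{(g(s)-1)^2}{D(s)}\le2g(s)-2\sqrt R\,(g(s)-1)\le2 .
\end{equation}
If $s=0$, we are done.

\emph{Initial stage.} Otherwise $p(s)=1$. Write $g(s)=1/y$ with $y\in(0,1)$, so that $D(s)=(1-y^2)/y$ and $\theta(s)=1/(1-y^2)$. On $[0,s]$,
\[
 -2a'-(g^2-1)\le\frac{(a')^2}{g^2-1}\le\frac{g^2}{g^2-1}(-D'),
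 \qquad g\ge\theta(s)D\ge1/y .
\]
The substitution $z=\theta(s)D$ gives
\[
 Z(0)-Z(s)\le(1-y^2)\int_{1/y}^\infty\Big(\frac{z^2}{z^2-1}-R\Big)_+\dd z .
\]
The integrand is positive exactly when $\alpha z<1$. If $y\le\alpha$, then $Z(0)\le2$. If $y>\alpha$, we evaluate the integral and add the first bound in \eqref{eq:stage} to obtain
\[
 Z(0)\le\psi(y):=y+\frac2{1+y}+(1-y^2)\Big(\artanh y-\artanh\alpha-\frac\alpha{1-\alpha^2}\Big).
\]
Finally,
\[
 \psi'(y)=2y\Big(\artanh\alpha+\frac\alpha{1-\alpha^2}-\artanh y+\frac{2+y}{(1+y)^2}\Big).
\]
By \eqref{eq:ab}, $\psi$ is maximal at $\beta$, where $\psi(\beta)=\beta+\frac{2+(1-\beta)(2+\beta)}{1+\beta}=M$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:det}}

Suppose the proposition fails for some $\eps$. Then there is a sequence of counterexamples with $\zeta\to0$ and $n\to\infty$. In each of them, scale $\varpi$ so that $L_n=1$. The offending allocation $\nu$ satisfies $L(\nu_0+\nu)^{-2}>(\kappa+\eps)^2$, while $L(\nu_0)^{-2}\le1$. After multiplying $\nu$ by a factor in $(0,1)$, we may assume
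\[
 L(\nu_0+\nu)^{-2}=F^*:=(\kappa+\eps)^2 .
\]

\emph{Step 1: discrete inequalities.} In the notation of Lemma~\ref{lem:rep}, write $Q_i=Q_{\nu_i}$, $f_i=f_{\nu_i}$ and $f^*=f_{\nu_0+\nu}$. Let $\chi(f)=\int q_x(f^*,f)\,\nu(\mathrm dx)$ and $v=\chi(f^*)\ge0$. Put
\begin{gather*}
 F_i=L_i^{-2}\le1,\qquad \Gamma_i=\sup_xq_x(f_i),\qquad a_i=\chi(f_i),\\
 D_i=\sup\{\chi(e)^2: e\in\ker\ell,\ Q_i(e)\le1\}.
\end{gather*}
The sequence $F_i$ is nondecreasing and $D_i$ is nonincreasing. Each minimizer is orthogonal to $\ker\ell$ for its own form. Hence $\chi(e)=Q_0(f_0-f^*,e)$ on $\ker\ell$, and $D_0=Q_0(f_0-f^*)=a_0-v$. Also $F^*=Q_0(f^*)+v=F_0+D_0+v$. Thus
\begin{equation}\label{eq:init}
 a_0=D_0+v=F^*-F_0 .
\end{equation}
For $i<j$ we claim
\begin{align}
 (a_i-a_j)^2&\le(D_i-D_j)(F_j-F_i),\label{eq:a}\\
 (a_i-a_j)^2&\le D_j\,\Xi_{ij},\quad\text{where }\Xi_{ij}:=(j-i)\Gamma_i-(F_j-F_i)\ge0,\label{eq:b}\\
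 a_i^2&\le v\,n\Gamma_i/\lambda,\label{eq:c}\\
 \textstyle\sum_{l=i}^{j-1}\Gamma_l&\le F_j-F_i+3\zeta .\label{eq:d}
\end{align}
For each real $c$, the quantity $\min_{\ell(f)=1}(Q_i(f)+2c\chi(f))=F_i+2ca_i-c^2D_i$ is nondecreasing in $i$. Taking the discriminant of its increment proves \eqref{eq:a}. For \eqref{eq:b}, note that
\[
 Q_j(f_i-f_j)=Q_j(f_i)-F_j=F_i-F_j+\sum_{l=i+1}^jq_{x_l}(f_i)\le\Xi_{ij},
\]
and use the definition of $D_j$. This is where the design is compared with its own future. Inequality \eqref{eq:c} is Cauchy--Schwarz. Finally, \eqref{eq:d} follows from \eqref{eq:almost}, because $\Gamma_i=2\bar d(\nu_i)/L_i^3$, $L_i\ge1$, and $2(L_i-L_{i+1})/L_i^3\le F_{i+1}-F_i$.

\emph{Step 2: passage to the limit.} Regard $F,D,a$ as functions of $t\in[0,1]$ through the index $\lfloor nt\rfloor$. By \eqref{eq:init} and \eqref{eq:a}, the functions $F$, $D$ and $F+2a-D$ are monotone and uniformly bounded. By Helly's theorem, they converge pointwise along a subsequence, along which $v$ may be assumed to converge too. We keep the same letters for the limits, so that \eqref{eq:init} and \eqref{eq:a} persist and $F(1)=1$.

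Let $\Gamma(t)=\liminf n\Gamma_{\lfloor nt\rfloor}$. Fatou's lemma and \eqref{eq:d} give $\int_s^t\Gamma\le F(t)-F(s)$, so $\Gamma\le F'$ almost everywhere. By \eqref{eq:b} and \eqref{eq:c}, for almost every $s$ and all $t>s$,
\begin{equation}\label{eq:lim}
\begin{gathered}
 \Xi(s,t):=(t-s)F'(s)-F(t)+F(s)\ge0,\\
 (a(s)-a(t))^2\le D(t)\,\Xi(s,t),\qquad a(s)^2\le vF'(s)/\lambda .
\end{gathered}
\end{equation}
For fixed $t$, the function $s\mapsto(F(t)-F(s))/(t-s)$ has derivative $-\Xi(s,t)/(t-s)^2\le0$ almost everywhere. Its singular part, jumps included, is nonincreasing because $F$ is nondecreasing. The function is therefore nonincreasing, which means that $F$ is concave.

Let $g^2$ be the left derivative of $F$, with $g\ge0$, and fix $s_0\in(0,1)$. On $[s_0,1]$, $g$ is bounded, nonincreasing and left-continuous, and $F$ is Lipschitz. By \eqref{eq:a} and Cauchy--Schwarz, $a$ is absolutely continuous there. Hence $a\le\sqrt{v/\lambda}\,g$ everywhere on $(0,1]$. Dividing \eqref{eq:a} and the second inequality in \eqref{eq:lim} by $(t-s)^2$ and letting $t\downarrow s$, we get
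\begin{equation}\label{eq:two}
 (a')^2\le-g^2D',\qquad (a')^2\le-Dgg'\qquad\text{almost everywhere.}
\end{equation}

\emph{Step 3: regularization.} For $\eta>0$ and $t\in[s_0,1]$, put $\widetilde D(t)=D(s_0)+\eta-\int_{s_0}^t(a')^2/g^2$, with $0/0=0$. The first inequality in \eqref{eq:two} gives $\widetilde D\ge D+\eta$. By the second, where $g>0$ the function $\theta=g/\widetilde D$ has derivative
\[
 \theta'=\frac{\widetilde Dgg'+(a')^2}{g\widetilde D^2}\le0\qquad\text{almost everywhere.}
\]
Its singular part is nonincreasing, so $\theta$ is nonincreasing.

Extend $\theta$ by $\theta(s_0)$ to the left of $s_0$, and put $\widetilde g(t)=\widetilde D(t)\big(\delta+\delta^{-1}\int_{t-\delta}^t\theta\big)$. Then $\widetilde g\ge g$, and $(a,\widetilde D,\widetilde g)$ satisfies the hypotheses of Lemma~\ref{lem:control} on $[s_0,1]$ with $c^2=v/\lambda+\eta$. As $\delta\to0$, $\widetilde g\to g$ boundedly. Letting $\delta\to0$ and then $\eta\to0$ yields
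\[
 2a(s_0)-D(s_0)-\frac v{1-s_0}\le R\,(1-F(s_0)).
\]
Since $F+2a-D$ is nondecreasing and $R\ge1$, we also have $2a(0)-D(0)\le2a(s_0)-D(s_0)+R(F(s_0)-F(0))$. Combine the two bounds, let $s_0\to0$, and use \eqref{eq:init}:
\[
 F^*-F(0)=2a(0)-D(0)-v\le R\,(1-F(0)).
\]
Thus $F^*\le R=\kappa^2$, a contradiction. \qed

\section{Theorem~\ref{thm:main}: Comparison with the optimal design}\label{app:main}

\subsection{Preliminaries}

Multiplying $\gamma$ by a constant, we assume $w\le1$. The constants $c,C>0$ may depend on the model and on $(\eps_n)$. Write $H_i(u)=h_i(u)\sigma_i(u)$. By \eqref{eq:formula}, $h_i(u)\le1$ is an average of $\bar w(m_i(u),v)$ over $v\in[\sigma_i^2(u)/2,\sigma_i^2(u)]$. For a set $B$, let $H_i(B)=\int_BH_i(u)\,\mu(\mathrm du)$.

Let $\osc_\delta(y)$ be the oscillation of $\bar w$ on $\{|m-y|<\delta,\ 0\le v<\delta^2\}$. It is lower semicontinuous in $y$, hence Borel. If $u_j\to u$ and $\delta_j\to0$, then (W) and path continuity give $\osc_{\delta_j}(\xi(u_j))\to0$ almost surely. By compactness and dominated convergence,
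\[
 \vartheta(\delta):=\sup_u\E\osc_\delta(\xi(u))\to0\qquad(\delta\to0).
\]

We compare all designs with the random benchmark
\[
 L_N^*=\inf_{|\nu|\le N}\int\sigma_\nu(u)\,w(\xi(u))\,\mu(\mathrm du).
\]
The infimum can be restricted to a countable family, so $L_N^*$ is measurable. Both $L_N^*$ and $\Lambda_N$ are nonincreasing in $N$. By \eqref{eq:scale}, both become nondecreasing when multiplied by $\sqrt N$. We use these facts freely. We also need
\begin{equation}\label{eq:order}
 \E L_N^*\ge c\Lambda_N .
\end{equation}
By (W), path continuity and compactness, $\X$ is covered by balls $B_1,\dots,B_J$ such that, for each $l$, with positive probability $w(\xi)\ge c$ throughout $B_l$. Thus $\inf_{|\nu|\le N}\int_{B_l}\sigma_\nu\dd\mu\le C\,\E L_N^*$ for every $l$. Adding $J$ nearly optimal allocations gives $\Lambda_{JN}\le C\,\E L_N^*$, and \eqref{eq:order} follows.

For each integer $n\ge1$, fix a deterministic allocation $\nu_n^\circ$ with $|\nu_n^\circ|\le n$ whose standard deviation $\sigma_n^\circ$ satisfies $\int\sigma_n^\circ\dd\mu\le2\Lambda_n$.

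\subsection{A lower bound for all designs}

We prove
\begin{equation}\label{eq:lower}
 r_N^*\ge(1-o(1))\,\E L_N^* .
\end{equation}
Fix a deterministic sequence that visits every point of a countable dense set infinitely often. Its posterior standard deviation converges uniformly, and the limit vanishes on the dense set. So the maximal standard deviation $e_N$ after its first $\lfloor\sqrt N\rfloor$ terms tends to zero.

Append these terms to an arbitrary sequential design of length $N$, and mark the resulting posterior quantities with a prime. Gains are nonnegative, so $\E H'\le\E H_N$. Also $\sigma'\le e_N$ and $\E(m'(u)-\xi(u))^2\le e_N^2$. For large $N$, Chebyshev's inequality gives
\[
 \sup_u\E|h'(u)-w(\xi(u))|\le\vartheta(\sqrt{e_N})+e_N=o(1),
\]
uniformly over designs. For $\eps\in(0,1)$, use the allocation $\nu'+\eps\nu_N^\circ$ in the benchmark:
\[
 L^*_{N+\sqrt N+\eps N}\le\int w(\xi)\min\{\sigma',\eps^{-1/2}\sigma_N^\circ\}\dd\mu
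 \le H'+\eps^{-1/2}\int|w(\xi)-h'|\,\sigma_N^\circ\dd\mu .
\]
Hence $(1+\eps+N^{-1/2})^{-1/2}\,\E L_N^*\le r_N^*+o(\Lambda_N)$. By \eqref{eq:order}, and since $\eps$ is arbitrary, this proves \eqref{eq:lower}.

\subsection{Consistency and order of the risk}

From now on the design is a SUR design. For all $i$ beyond some $n_0$,
\begin{equation}\label{eq:tel}
 \E G_i^*\le2(r_i-r_{i+1}).
\end{equation}
Summing shows that $G_i^*\to0$ almost surely, as in \citet{bect2019}. Suppose $\sigma_\infty(x)>0$ for some $x$. Then $\sigma_i(u)-\sigma_{i,x}(u)$ has a positive limit for all $u$ near $x$. The function $\bar w$ is continuous and positive on $\mathbb R\times(0,\infty)$, and $\mu$ has full support. So \eqref{eq:formula} and Fatou's lemma give $\liminf_iG_i(x)>0$, a contradiction. Thus, almost surely, $\sigma_\infty\equiv0$, $m_\infty=\xi$ and $H_n\to0$.

Next we bound the uncertainty in terms of the gain. For $v/v'\in[1/2,2]$, the density of $\mathcal N(m,v')$ with respect to $\mathcal N(m,v)$ has a uniformly bounded moment of order $5/3$. H\"older's inequality gives $\bar w(m,v')\le C\bar w(m,v)^{2/5}$. Furthermore,
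\begin{equation}\label{eq:step}
 \sigma_i(u)-\sigma_{i,x}(u)\ge\frac{d_{\nu_i}(x,u)}{1+\sigma_i^2(x)/\tau^2(x)} .
\end{equation}
With \eqref{eq:formula}, these two facts give $G_i(x,u)\ge c\,h_i(u)^{5/2}d_{\nu_i}(x,u)$.

Use $k_i(\cdot,u)/\sigma_i^2(u)$ as a test function in \eqref{eq:var} for $\nu_n^\circ$. This yields
\[
 \sigma_n^\circ(u)^{-2}\le\sigma_i(u)^{-2}+2\sigma_i(u)^{-3}\int d_{\nu_i}(x,u)\,\nu_n^\circ(\mathrm dx).
\]
Consequently,
\[
 nG_i^*\ge\int G_i(x)\,\nu_n^\circ(\mathrm dx)\ge c\int_{\{\sigma_i\ge2\sigma_n^\circ\}}h_i^{5/2}\,\frac{\sigma_i^3}{(\sigma_n^\circ)^2}\dd\mu .
\]
Split any Borel set $B$ according to whether $\sigma_i\ge2\sigma_n^\circ$, and apply H\"older's inequality on the part where this holds. We obtain
\begin{equation}\label{eq:key}
 H_i(B)\le2I_i(B)+C(nG_i^*)^{1/3}I_i(B)^{2/3},\qquad
 I_i(B):=\int_Bh_i^{1/4}\sigma_n^\circ\dd\mu\le2\Lambda_n .
\end{equation}

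Suppose $r_n>8\Lambda_n$, so that $r_i>8\Lambda_n$ for all $i\le n$. Take $B=\X$ and expectations in \eqref{eq:key}. By Jensen's inequality and \eqref{eq:tel}, $r_i-r_{i+1}\ge cr_i^3/(n\Lambda_n^2)$ for $n_0\le i<n$. Therefore $r_{i+1}^{-2}-r_i^{-2}\ge2c/(n\Lambda_n^2)$. Summing over $i$ shows that, in either case,
\begin{equation}\label{eq:rate}
 r_n\le C\Lambda_n .
\end{equation}
Together with \eqref{eq:order}, \eqref{eq:lower} and $r_n^*\le r_n$, this proves (i).

\subsection{The sharp upper bound}

We prove
\begin{equation}\label{eq:upper}
 r_n\le(\kappa+o(1))\,\E L^*_{n/\lambda},
\end{equation}
which gives (ii) in view of \eqref{eq:lower}. The idea is to discard the points at which the weight is small or still uncertain, and to show that they account for a negligible part of the score and of the gains.

Fix $\eps\in(0,1/4)$; implicit constants may depend on it. By \eqref{eq:tel} and \eqref{eq:rate}, there is a deterministic integer $s\in[\eps n,2\eps n]$ with $n\E G_s^*=O(\Lambda_n)$. Then \eqref{eq:key} gives
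\begin{equation}\label{eq:third}
 \E H_s^3=O(\Lambda_n^3).
\end{equation}
By (i), we can let $\delta=\delta_n\to0$ so slowly that the event
\[
 E_n=\Big\{\sup_{i\ge\eps n}\big(\|m_i-\xi\|_\infty+\|\sigma_i\|_\infty\big)<\delta\Big\}
\]
has probability tending to one. Then let $\eta=\eta_n\to0$ so slowly that $\vartheta(3\delta)+\Pp(E_n^c)=o(\eta^2)$. Define the $\mathcal F_s$-measurable sets
\[
 A=\{u: h_s(u)\ge\eta,\ \osc_{2\delta}(m_s(u))\le\eta^2\},\qquad B=\X\setminus A .
\]

\emph{The set $B$.} On $E_n$ we have $\osc_{2\delta}(m_s(u))\le\osc_{3\delta}(\xi(u))$. As $\sigma_n^\circ$ is deterministic, Markov's inequality gives
\[
 \E I_s(B)\le2\Lambda_n\big(\eta^{1/4}+\vartheta(3\delta)/\eta^2+\Pp(E_n^c)\big)=o(\Lambda_n).
\]
By \eqref{eq:key} and H\"older's inequality, $\E H_s(B)=o(\Lambda_n)$. Put
\[
 \Delta_i=\int_BG_i(X_{i+1},u)\,\mu(\mathrm du),\qquad \Delta=H_n(B)+\sum_{i=s}^{n-1}\Delta_i .
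\]
Since $B$ is $\mathcal F_s$-measurable, the expectations telescope: $\E\Delta=\E H_s(B)=o(\Lambda_n)$.

\emph{The set $A$, on $E_n$.} Let $u\in A$, $i\ge s$ and $v\le\sigma_i^2(u)$. Both $\bar w(m_i(u),v)$ and $w(\xi(u))$ lie within $\eta^2$ of $h_s(u)\ge\eta$, so their ratio is $1+O(\eta)$. Use the notation of Part~\ref{app:det} with $\varpi=\mathbf 1_Aw(\xi)\mu$ and $L_i=L(\nu_i)$. By \eqref{eq:formula} and \eqref{eq:step}, for $s\le i<n$,
\begin{equation}\label{eq:transfer}
\begin{gathered}
 H_n\le(1+o(1))L_n+\Delta,\qquad G_i^*\ge(1-o(1))\,\bar d(\nu_i),\\
 G_i(X_{i+1})\le(1+o(1))(L_i-L_{i+1})+\Delta_i ,
\end{gathered}
\end{equation}
where the $o(1)$ terms are deterministic and uniform in $i$. The SUR property now gives $\bar d(\nu_i)\le(1+o(1))(L_i-L_{i+1}+\Delta_i)$.

Let $\zeta$ be given by Proposition~\ref{prop:det}. For large $n$, the sum in \eqref{eq:almost} for the path $\nu_s,\dots,\nu_n$ is at most $2\Delta$. Hence either $L_n\le2\Delta/\zeta$, or the proposition applies to this path. In both cases,
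\begin{equation}\label{eq:path}
 L_n\le(\kappa+\eps)L^*_{(n-s)/\lambda}+\frac{2\Delta}\zeta
 \le\frac{\kappa+\eps}{\sqrt{1-2\eps}}\,L^*_{n/\lambda}+\frac{2\Delta}\zeta .
\end{equation}

\emph{The set $A$, off $E_n$.} We always have $H_n(A)\le\int_A\sigma_s\dd\mu\le H_s/\eta$. By \eqref{eq:third},
\[
 \E\big[H_n(A)\mathbf 1_{E_n^c}\big]\le\eta^{-1}(\E H_s^3)^{1/3}\,\Pp(E_n^c)^{2/3}=o(\Lambda_n).
\]

Altogether, $r_n\le(1+o(1))\frac{\kappa+\eps}{\sqrt{1-2\eps}}\E L^*_{n/\lambda}+o(\Lambda_n)$. By \eqref{eq:order}, and since $\eps$ is arbitrary, \eqref{eq:upper} follows.

\subsection{The almost sure bound and Corollary~\ref{cor:finite}}\label{app:rest}

Let $w$ be continuous and positive. By (i), almost surely $\bar w(m_i(u),v)/w(\xi(u))\to1$, uniformly in $u$ and $v\le\sigma_i^2(u)$. Then \eqref{eq:transfer} and \eqref{eq:path} hold along almost every path with $A=\X$ and $\Delta=0$, the $o(1)$ terms now being random. Hence $H_n\le(\kappa+o(1))L^*_{n/\lambda}$ almost surely.

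Now consider the competitor. On the event $\widetilde\sigma_\infty\not\equiv0$, Fatou's lemma gives $\liminf\widetilde H_N>0$, so the ratio in (iii) tends to zero. On the complementary event, $\widetilde m_\infty=\xi$ almost surely. There $\widetilde H_N=(1+o(1))\int\widetilde\sigma_Nw(\xi)\dd\mu\ge(1-o(1))L_N^*$. This proves (iii) and completes the proof of Theorem~\ref{thm:main}. \qed

\medskip
For the corollary, \eqref{eq:var} gives $\nu\{u\}\le\tau^2(u)/\sigma_\nu^2(u)\le\nu\{u\}+C$. The upper bound uses the indicator of $u$ as a test function; it lies in $\mathbb H$ by nonsingularity. For $c_u\ge0$, H\"older's inequality shows that the infimum of $\sum_uc_un_u^{-1/2}$ subject to $\sum_un_u\le N$ is $N^{-1/2}(\sum_uc_u^{2/3})^{3/2}$. So $\sqrt N\,\E L_N^*$ converges to the expectation $V$ in the statement. By \eqref{eq:lower} and \eqref{eq:upper},
\[
 V\le\liminf\sqrt n\,r_n^*\le\limsup\sqrt n\,r_n\le\sqrt\lambda\,\kappa(\lambda)\,V .
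\]
Letting $\lambda\to0$ finishes the proof. \qed

\section{Theorem~\ref{thm:sharp}: A least favorable prior}\label{app:sharp}

We first build a two-parameter Gaussian model, called a cell, in which greedy sampling follows the extremal trajectory of Lemma~\ref{lem:control}. We then combine many cells at separated scales. Fix $y_0$ at which $w$ is continuous and positive.

\subsection{A family of lines}

Since $\lambda<\lambda_*$, we have $\alpha>0$. Put $z_0=1/\alpha$ and $\rho=1-\beta^2$. Define $f(z)=1$ on $[3/4,1/\beta]$ and $f(z)=\rho z^2/(z^2-1)$ on $[1/\beta,z_0]$. This function is positive, Lipschitz and nonincreasing, with $f(z_0)=\rho R$. By \eqref{eq:ab},
\[
 \int_{1/\beta}^{z_0}\frac{\mathrm dz}{z^2-1}=\alpha R+\frac{2+\beta}{(1+\beta)^2},\qquad
 \int_{1/\beta}^{z_0}\frac{z^2\dd z}{(z^2-1)^2}=\frac{1-\beta}{\rho^2}.
\]
With $A=1+\int_1^{z_0}f$, it follows that
\begin{equation}\label{eq:ident}
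 t_*:=\int_1^{z_0}\frac{f^2}{z^2}\dd z=2(1-\beta),\qquad
 \int_1^{z_0}f^2\dd z=\rho A,\qquad
 \frac A{\rho R}=z_0+\frac\lambda{t_*}.
\end{equation}
For the second identity, use $f^2(1-z^{-2})=\rho f$ on $[1/\beta,z_0]$. For the third, use $z_0+\alpha R=Rz_0$ and \eqref{eq:lk}. Note that $\rho A>t_*$.

Let $c(z)=\int_z^{z_0}f$, and let $g$ be the inverse function of $c$. Then $g$ is decreasing and convex, and $g'=-1/f(g)$ is Lipschitz. It is the upper envelope of its tangents
\[
 l_z(c)=z-\frac{c-c(z)}{f(z)},\qquad z\in[1,z_0],
\]
and $l_1(c)=A-c$. By convexity and \eqref{eq:ident},
\[
 l_z(c(1))\ge l_{z_0}(c(1))=z_0-\frac{A-1}{\rho R}=-\frac\lambda4>-\frac12 .
\]
Hence there is $\delta_0>0$ such that $g\ge3/4$ and $l_z\ge-1/2$ for all $z$ on the interval $I=[0,c(1)+\delta_0]$.

\subsection{One cell}

A cell has parameters $\eps>0$ and $b\ge1$. Let $\Theta_1\sim\mathcal N(0,1/\eps)$ and $\Theta_2\sim\mathcal N(0,z_0)$ be independent. The points of the cell are indexed by lines. The \emph{auxiliary} points correspond to the $l_z$, with $z$ in a finite grid of $[1,z_0]$ that contains both endpoints and has mesh at most $1/b$. The \emph{target} corresponds to the constant line $1/2$. At the point with line $l(c)=p-qc$, set
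\[
 \xi=y_0+b^{-1/2}(p\Theta_1-q\Theta_2),\qquad\tau=1 .
\]
After observing the lines $l^{(1)},\dots,l^{(i)}$, the posterior precision of $\Theta_1$ is
\begin{equation}\label{eq:P}
 P_i=\eps+\min_c\Big(\frac{c^2}{z_0}+\frac1b\sum_{j\le i}l^{(j)}(c)^2\Big),
\end{equation}
and the target has standard deviation $(4bP_i)^{-1/2}$. By \eqref{eq:ident}, spending $(1+o(1))bt_*/\lambda$ observations on $l_1$ gives precision
\begin{equation}\label{eq:comp}
 \eps+\frac{A^2}{z_0+\lambda/t_*}+o(1)=\eps+\kappa^2\rho A+o(1).
\end{equation}

Call a step \emph{greedy} if it maximizes $P_{i+1}$, and put $i_*=\lfloor bt_*\rfloor$. We claim that for fixed $\eps$ and all large $b$,
\begin{equation}\label{eq:cell}
 P_i\le(1+\eps)\big(\eps+\rho A-t_*+i/b\big)
\end{equation}
holds for every $i$, provided that the first $\min\{i,i_*\}$ steps are greedy.

Let $c_i$ be the minimizer in \eqref{eq:P}, and let $S_i$ be the coefficient of $c^2$ there. Observing $l(c)=p-qc$ gives
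\[
 S_{i+1}=S_i+\frac{q^2}b,\qquad c_{i+1}=c_i+\frac{q\,l(c_i)}{bS_{i+1}},\qquad
 P_{i+1}=P_i+\frac{l(c_i)^2}b\,\frac{S_i}{S_{i+1}} .
\]
Here $S_i/S_{i+1}=1-O(1/b)$ uniformly. So while $c_i\in I$, a greedy step selects a tangent with $l(c_i)=g(c_i)-O(1/b)$. In particular, $c_i$ increases. Since $g$ is convex with Lipschitz derivative, this tangent also has $q=-g'(c_i)+O(b^{-1/2})$. The recursion is thus an Euler scheme with step $1/b$, with a uniformly vanishing perturbation, for
\[
 \dot S=g'(c)^2,\qquad \dot c=-g'(c)g(c)/S,\qquad \dot P=g(c)^2,\qquad (S,c,P)(0)=(1/z_0,0,\eps).
\]
The right-hand side is Lipschitz for $c\in I$ and $S\ge1/z_0$. Along the solution, $Sg(c)=1$, so $z=g(c)$ obeys $\dot z=-z^2/f(z)^2$. By \eqref{eq:ident}, $z$ reaches $1$ at time $t_*$, and $P(t_*)=\eps+\rho A$. As $\dot P\ge1$ up to that time, $P(t)\le\eps+\rho A-t_*+t$ on $[0,t_*]$.

By Gronwall's inequality, the scheme stays in $I$ up to step $i_*$ for large $b$ and converges to this solution, uniformly over tie-breaking rules. This proves \eqref{eq:cell} for $i\le i_*$. For $i>i_*$, insert $c=c_{i_*}=c(1)+o(1)$ in \eqref{eq:P}. Every line has absolute value at most $1+o(1)$ there, so $P_i\le P_{i_*}+(1+o(1))(i-i_*)/b$. This completes the proof of \eqref{eq:cell}.

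\subsection{Assembling the cells}

Let $\X_j$ be the union of $J_j$ cells with parameters $\eps=2^{-j}$ and $b_j$, all cells being independent. Let $\X$ be the one-point compactification of the discrete set $\bigcup_j\X_j$, with $\xi(\infty)=y_0$. Each target in $\X_j$ receives $\mu$-mass $2^{-j}/J_j$. Put $s_0=1$ and $s_j=2^{-j}b_j^{-1/2}$. For $j=1,2,\dots$, we make the following choices in order.
\begin{enumerate}
\item Take $J_j\ge16^j(1+K_j)$, where $K_j$ is the number of points in $\X_1\cup\dots\cup\X_{j-1}$.
\item Take $b_j\ge j$, larger than its predecessors, such that \eqref{eq:cell} holds and $\E\max_{\X_j}|\xi-y_0|\le2^{-j}s_{j-1}$. This is possible because the coefficients of the lines are bounded independently of $b$.
\item Give the auxiliary points of $\X_j$ positive masses with sum at most $2^{-j}s_j$. Take them so small that each of the first $\lfloor b_jt_*\rfloor$ visits of an exact SUR design to a cell of $\X_j$ is greedy, provided that the current posterior mean at its target is within $1$ of $y_0$.
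\end{enumerate}
To see that the third choice is possible, note that an observation changes the posterior only in its own cell, and that only finitely many covariance matrices of the cell can occur during these visits. By \eqref{eq:formula} and the positivity of $\bar w$, the gain at the target from a greedy step exceeds that from any non-greedy step in the cell by a fixed positive amount. The contribution of the auxiliary points to the gain tends to zero uniformly with their masses.

The second choice makes $\xi$ almost surely continuous at $\infty$. The measure $\mu$ is finite and has full support, and (W) holds. By Doob's maximal inequality, $\sup_i\max_{\X_j}|m_i-y_0|\to0$ in probability as $j\to\infty$, uniformly over designs. The prior standard deviation on $\X_j$ is $O(2^{-j}s_{j-1})$. Thus $\sup_i\max_{\X_j}|h_i-w(y_0)|\to0$ in probability, again uniformly over designs.

Let $n_j=\lfloor J_jb_jt_*\rfloor$, and consider an exact SUR design. With probability tending to one, \eqref{eq:cell} holds in every cell of $\X_j$. By time $n_j$, these cells have received at most $b_jt_*$ observations on average. Keeping only their targets and applying Jensen's inequality to the convex function $t\mapsto(2^{-j}+\rho A-t_*+t)^{-1/2}$, we get
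\[
 r_{n_j}\ge(1-o(1))\,\frac{w(y_0)\,s_j}{2\sqrt{\rho A}} .
\]

The competitor has $N_j=\lfloor n_j/\lambda\rfloor$ observations. Up to rounding, it spreads a fraction $2^{-j}$ of them evenly over the $K_j$ earlier points. It spreads the rest evenly over the points $l_1$ of the cells of $\X_j$. By the first choice, the earlier points then have standard deviation $O(2^{-j/2}s_j)$. By the second and third choices, the later blocks and the auxiliary points of $\X_j$ contribute $o(s_j)$ to the score. Hence \eqref{eq:comp} gives
\[
 r^*_{N_j}\le(1+o(1))\,\frac{w(y_0)\,s_j}{2\kappa\sqrt{\rho A}} .
\]
So $\liminf_jr_{n_j}/r^*_{N_j}\ge\kappa$, and Theorem~\ref{thm:main}(ii) gives the matching upper bound. \qed

\end{document}
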